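\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\poly}{poly}

\title{Near-DiRe Committees: Proportional Representation under Overlapping Diversity Constraints with Bounded Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DiRe committee meets diversity constraints on its members and also represents the populations of voters. With two candidate attributes, these goals can already conflict completely. We show that, for additive utilities, a bounded violation of the diversity constraints removes the conflict. Consider any fractionally feasible lower and upper quotas over $\mu$ candidate attributes. We find, in expected polynomial time, a committee of the prescribed size that misses each quota by at most $\poly(1/\varepsilon)\sqrt{\mu}\ln(2\mu)$ seats and is proportionally fair up to a factor of $1+\varepsilon$ and one candidate. In particular, no set of voters blocks it in the approximate utility-scaled core of Fain, Munagala, and Shah, where a coalition may propose any diverse committee. The violation does not depend on the committee size or on the numbers of candidates, voters, and groups, and the quotas may be exact. The dependence on $\mu$ is optimal up to the logarithm, and the additive term of one candidate in the fairness inequality cannot be lowered. The main tool is a rounding lemma that holds against an adaptive adversary.
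\end{abstract}

\section{Introduction}

Rules for electing a committee often have two purposes. The membership should be diverse in attributes such as gender, region, and profession. Each population of voters should also receive a fair share of the candidates it likes. Relia~\cite{relia} observed that neither requirement implies the other, and that small populations may bear the cost of diversity. His DiRe model imposes both kinds of constraints. He showed that deciding their feasibility is NP-hard and left two questions open. How should representation be guaranteed when populations overlap and agree to different degrees? When does a DiRe committee exist?

\begin{example}\label{eg:cycle}
Let the candidates be $c_1,\dots,c_{2k}$. The regions are $\{c_1,c_2\},\{c_3,c_4\},\dots$ and the professions are $\{c_2,c_3\},\dots,\{c_{2k},c_1\}$. A committee of size $k$ must include every region and every profession. Suppose that 60\% of the voters approve the odd candidates and 40\% approve the even ones. The only diverse committees are all odd or all even, so one population gets nothing.

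Now take $c_1,c_3,\dots,c_{2j-1}$ together with $c_{2j+2},c_{2j+4},\dots,c_{2k}$. This committee misses one constraint by one seat, and $j$ can be chosen to divide the seats proportionally.
\end{example}

We ask whether a violation that does not grow with the election is always enough. It is natural to round a fair fractional committee, since discrepancy theory keeps every group count nearly fixed. However, rounding leaves a few voters poorly served, and these voters may have a strong claim to some other diverse committee. One can serve them in further rounds, as is done without diversity constraints~\cite{jmw}. But every round adds to the violation, and the number of rounds grows with the election. Exact quotas leave no slack to absorb these errors.

{\bf Contributions.} For additive utilities and fractionally feasible quotas over $\mu$ attributes, we prove that a violation of $\poly(1/\varepsilon)\sqrt\mu\ln(2\mu)$ seats allows proportional fairness up to a factor of $1+\varepsilon$ and one candidate (Theorem~\ref{thm:main}). The proof is a randomized polynomial-time algorithm. It yields representation constraints for Relia's model that can always be met at this violation (Corollary~\ref{cor:rep}). We also show that a violation of $\Omega(\sqrt\mu)$ is needed for any constant factor (Theorem~\ref{thm:lower}). Our polynomial in $1/\varepsilon$ has a large degree, so the result concerns large committees.

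\section{Related Work}

\paragraph{Constrained Multiwinner Elections.}
Bredereck \emph{et al.}~\cite{bredereck} and Celis \emph{et al.}~\cite{celis} maximize a single score under diversity constraints. Lang and Skowron~\cite{lang} match target distributions over several attributes. Additive violations have been used to restore existence in stable matching~\cite{nv} and multidimensional apportionment~\cite{ccv}, and we follow that approach.

\paragraph{Proportional Representation.}
Without constraints, a swap argument shows that Proportional Approval Voting (PAV) satisfies extended justified representation~\cite{aziz}, and the approval core is now known to be non-empty~\cite{bgp}. Under general constraints, Mavrov \emph{et al.}~\cite{mms}, Masa\v{r}\'ik \emph{et al.}~\cite{mps}, and Skowron~\cite{skowron} recognize a coalition's claim only if it can be combined feasibly with choices made for the other voters. Such claims can vanish under tight quotas. In Example~\ref{eg:cycle}, one odd candidate excludes every even candidate.

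\paragraph{Discrepancy and Rounding.}
If each element lies in at most $d$ sets, a fractional vector can be rounded with error $O(d)$ on every set~\cite{bf}. Guo, Fang, and Lu~\cite{gfl} recently obtained $O(\sqrt d)$ in polynomial time. Bansal~\cite{bansal} combines iterated rounding with concentration. These results round a vector that is known in advance, whereas our vector depends on earlier rounding outcomes. Sampling and then discarding a few elements is the idea behind contention resolution~\cite{cvz}. Our analysis translates a Gibbs measure in directions that cancel to first order, a device from proofs of the Mermin--Wagner theorem~\cite{pfister}.

\medskip
The closest work is that of Fain, Munagala, and Shah~\cite{fms}, whose notion of the core we use. They treat matroids, matchings, and packing constraints with large capacities (Table~\ref{tab:results}). Matroids cover quotas on one attribute. None of the three classes covers overlapping lower quotas on a committee of fixed size.

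\section{Preliminaries and Notation}

\paragraph{Multiwinner Elections.}
There is a set $C$ of $m$ candidates and a set $V$ of $n$ voters. A committee is a subset of $C$ of size $k$. Voter $i$ has weight $\omega_i>0$, where $\sum_i\omega_i=1$, and utility $u_i(c)\in[0,1]$ for candidate $c$. Utilities are additive: $u_i(z)=\sum_cu_i(c)z_c$ for $z\in\R^C$, and $u_i(W)=u_i(\one_W)$. Approval ballots and normalized Borda scores are examples.

\paragraph{Candidate Groups.}
The groups form a family $\G$ of subsets of $C$. With $\mu$ attributes, each candidate lies in at most $\mu$ groups, and we use no other property of $\G$. We write $z(G)=\sum_{c\in G}z_c$ and $\|z\|_\G=\max_{G\in\G}|z(G)|$. For a real number $q$, let $q^+=\max(q,0)$ and $q^-=\max(-q,0)$.

\begin{lemma}[\cite{gfl,lsv}]\label{lem:round}
Suppose that each candidate lies in at most $d$ groups. Given $w\in[0,1]^C$, one can find in polynomial time a set $W\supseteq\{c:w_c=1\}$ with $\|\one_W-w\|_\G=O(\sqrt d)$.
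\end{lemma}

\begin{proof}
Corollary~1.2 of~\cite{gfl} gives, for any $0/1$ matrix with at most $d$ ones per column, column signs for which every row sum is $O(\sqrt d)$ in absolute value. Round $w$ down to multiples of $2^{-b}$, where $b=\lceil\log_2m\rceil$. For $j=b,\dots,1$, sign the coordinates that are odd multiples of $2^{-j}$ and move them by $\pm2^{-j}$. The errors sum to $1+O(\sqrt d)$.
\end{proof}

Inputs are rational and, as in~\cite{gfl}, arithmetic has unit cost. Using~\cite{bf} in place of Lemma~\ref{lem:round} would give our main theorem with $\mu$ in place of $\sqrt\mu\ln(2\mu)$.

\paragraph{The PAV Score.}
For $u>-1$, let $H(u)=\sum_{j\ge1}\bigl(\frac1j-\frac1{j+u}\bigr)$. This function is increasing and concave, and $H(u+1)-H(u)=1/(u+1)$. For $u\ge0$, we have $H'(u)\le2/(u+1)$ and $|H''(u)|\le3/(u+1)^2$. For $R\subseteq C$, define
\[
F(R)=\sum_i\omega_iH(u_i(R)),\qquad
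e_c(R)=\sum_i\frac{\omega_iu_i(c)}{u_i(R)+1},\qquad
\ell_c(R)=\sum_i\frac{\omega_iu_i(c)}{u_i(R)}\quad(c\in R),
\]
with $0/0=0$. Concavity gives, for $c\notin R$ and $c'\in R$,
\begin{equation}\label{eq:marg}
F(R\cup\{c\})-F(R)\ge e_c(R),\qquad F(R)-F(R\setminus\{c'\})\le\ell_{c'}(R).
\end{equation}
Moreover, $e_c(R)$ is non-increasing in $R$, $e_c(R)\le\ell_c(R)$ for $c\in R$, and $\sum_{c\in R}\ell_c(R)\le1$.

\section{Near-DiRe Committee Model}

Each group $G$ has a lower quota $l_G$ and an upper quota $r_G$. Relia's diversity constraints are the case $r_G=k$. The \emph{fractional diverse committees} form the polytope
\[
\K=\{z\in[0,1]^C: z(C)=k,\ \ l_G\le z(G)\le r_G\text{ for all }G\in\G\}.
\]

\begin{definition}\textbf{Diversity:}
A committee $W$ is \emph{$\Delta$-diverse} if $l_G-\Delta\le|W\cap G|\le r_G+\Delta$ for all $G\in\G$. It is \emph{diverse} if it is $0$-diverse.
\end{definition}

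\begin{definition}\label{def:rep}\textbf{Representation:}
A set $W\subseteq C$ is \emph{$\alpha$-representative} for $\K$ if
\begin{equation}\label{eq:rep}
\sum_i\omega_i\,\frac{u_i(z)}{u_i(W)+1}\le\alpha\qquad\text{for all }z\in\K.
\end{equation}
\end{definition}

The left side of~\eqref{eq:rep} equals $\sum_cz_ce_c(W)$, so the property can be checked by linear programming. It is preserved when candidates are added to $W$.

\subsection{Related Models}

Inequality~\eqref{eq:rep} is proportional fairness up to one candidate. In the terminology of~\cite{fms}, a set $P$ of voters blocks $W$ in the \emph{$(\delta,\beta)$-core} if some feasible committee $T$ satisfies $\omega(P)u_i(T)\ge(1+\delta)u_i(W)+\beta$ for all $i\in P$, with one inequality strict. A coalition thus proposes a whole diverse committee, and its utility is scaled by its size. This differs from the core of~\cite{aziz,bgp}, in which the number of seats is scaled. We make no claim about that core or about justified representation.

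\section{Existence Results}

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
Constraints & Core guarantee $(\delta,\beta)$ & Violation\\
\hline\hline
Matroid bases~\cite{fms} & $(0,2)$ & none\\
\hline
Matchings~\cite{fms} & $(\varepsilon,8+6/\varepsilon)$ & none\\
\hline
Packing, large capacities~\cite{fms} & $(\varepsilon,\text{logarithmic})$ & none\\
\hline
Quotas over $\mu$ attributes (Thm.~\ref{thm:main}) & $(\varepsilon,1+\varepsilon)$ & $\poly(1/\varepsilon)\sqrt\mu\ln(2\mu)$\\
\hline
\end{tabular}
\caption{Guarantees for additive utilities. By Example~\ref{eg:cycle}, some violation is unavoidable in the last row.}
\label{tab:results}
\end{table}

Throughout, $\poly$ denotes a fixed polynomial that does not depend on the election.

\begin{theorem}\label{thm:main}
Let $\mu\ge1$ and $0<\varepsilon<1$. Consider an election with additive utilities in $[0,1]$ in which each candidate lies in at most $\mu$ groups and $\K\neq\emptyset$. There is a committee of size exactly $k$ that is $(1+\varepsilon)$-representative and $\Delta$-diverse, where
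\[
\Delta=\poly(1/\varepsilon)\sqrt\mu\,\ln(2\mu).
\]
A randomized algorithm always returns such a committee, in expected time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:rep}
Under the assumptions of Theorem~\ref{thm:main}, its committee $W$ satisfies the following.
\begin{enumerate}
\item No set of voters blocks $W$ in the $(\varepsilon,1+\varepsilon)$-core with a diverse committee.
\item If a diverse committee gives utility at least $o$ to every voter in a non-empty set $P$, then the weighted average utility of $P$ for $W$ is at least $\omega(P)\,o/(1+\varepsilon)-1$.
\end{enumerate}
Further, suppose that each of $\pi\ge1$ voter attributes partitions $V$ into populations, and that each population $P$ has a winning committee $W_P$. Let $o_P=\max_{z\in\K}z(W_P)$. Then some $\Delta$-diverse committee $W$ meets all the representation constraints
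\[
|W\cap W_P|\ge\left\lceil\frac{|P|\,o_P}{(1+\varepsilon)\pi n}\right\rceil-1.
\]
\end{corollary}

\begin{proof}
A blocking set would contribute more than $1+\varepsilon$ to~\eqref{eq:rep}. If $P$ has average utility $\bar u$, then by convexity it contributes at least $\omega(P)\,o/(\bar u+1)$. For the last statement, treat each population as one voter who has weight $|P|/(\pi n)$ and approves $W_P$, and keep a single term of~\eqref{eq:rep}.
\end{proof}

The first two guarantees hold for all sets of voters at once, so they do not deteriorate with the number of voter attributes. We derive Theorem~\ref{thm:main} from the following statement about arbitrary polytopes, which is proved in Sections~\ref{sec:tickets} and~\ref{sec:algo}.

\begin{theorem}\label{thm:general}
Let $d\ge1$ and $0<\varepsilon<1$. Suppose that utilities are additive in $[0,1]$ and that each candidate lies in at most $d$ groups. For every non-empty polytope $\K\subseteq[0,1]^C$, there is a set $W\subseteq C$ that is $(1+\varepsilon)$-representative for $\K$ and satisfies
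\[
\min_{z\in\K}\|\one_W-z\|_\G\le\poly(1/\varepsilon)\sqrt d\,\ln(2d).
\]
If $\K$ is given by rational inequalities, $W$ can be found in expected time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add $C$ to $\G$, put $d=\mu+1$, and let $\Delta'$ be the bound of Theorem~\ref{thm:general} for $\varepsilon/4$.

Suppose that $k\ge4\Delta'/\varepsilon$. Apply Theorem~\ref{thm:general} to $(1-\Delta'/k)\K$. The resulting set has between $k-2\Delta'$ and $k$ members and is within $2\Delta'$ of a point of $\K$. Add arbitrary candidates until it has size $k$. It is then $4\Delta'$-diverse, and it satisfies~\eqref{eq:rep} with $\alpha=(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$.

Suppose that $k<4\Delta'/\varepsilon$. Then every committee is $(4\Delta'/\varepsilon)$-diverse. Start from any committee $W$ and perform single swaps while they raise $F$ by more than $\varepsilon/k$. For the final $W$ and any committee $T$, pair $T\setminus W$ with $W\setminus T$. By~\eqref{eq:marg},
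\[
\sum_{c\in T\setminus W}e_c(W)\le\sum_{c\in W\setminus T}\ell_c(W)+\varepsilon.
\]
Hence $\sum_{c\in T}e_c(W)\le1+\varepsilon$. Every point of $\K$ is a convex combination of committees, so~\eqref{eq:rep} follows.
\end{proof}

\section{Lower Bounds}

The factor in Theorem~\ref{thm:main} cannot be a constant below $1$, as one voter who approves everyone shows. We now consider the violation and the additive term.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item For every $\mu\ge2$, there is an approval election with two voters, at most $\mu$ attributes, and feasible lower quotas, in which every $\Delta$-diverse and $\alpha$-representative committee has $\alpha\ge\mu/(32\Delta^2+8)$.
\item If $u_i(W)+1$ in~\eqref{eq:rep} is replaced by $u_i(W)+\beta$ for a fixed $\beta\in(0,1)$, then Theorem~\ref{thm:main} fails for small $\varepsilon$, even without groups.
\end{enumerate}
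\end{theorem}

\begin{proof}
(1) Let $2k$ be the largest power of two that is at most $\mu+2$, so $k>\mu/4$. The candidates are the columns of a Hadamard matrix of order $2k$ whose first row is all ones. The signs of the second row split $C$ into $T_1$ and $T_2$. Voter $i$ has weight $1/2$ and approves $T_i$. Every other row is an attribute whose two groups have lower quota $k/2$. By orthogonality, $T_1$ and $T_2$ are diverse.

Let $W$ be $\Delta$-diverse, and write $u_i=u_i(W)$. The inner product of $\one_W$ with an attribute row is at most $2\Delta$ in absolute value. Parseval's identity gives $2k^2\le k^2+(u_1-u_2)^2+8k\Delta^2$. Since $u_1+u_2=k$, this says that $u_1u_2\le2k\Delta^2$. Thus some $u_i\le4\Delta^2$, and $z=\one_{T_i}$ gives $\alpha\ge k/(8\Delta^2+2)$.

(2) Take $2k$ candidates and one voter for each approval set. The voter's weight is the probability of that set when each candidate is included independently with probability $r/k$. For any committee $W$ and $z=\one_{C\setminus W}$, the modified sum is $r\,\E[1/(X+\beta)]$, where $X$ is binomial with parameters $k$ and $r/k$. We have
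\[
\frac1{X+\beta}\ge\frac1{X+1}+\frac{1-\beta}{(X+1)(X+2)}.
\]
As $k\to\infty$, the resulting lower bound tends to $1-e^{-r}+(1-\beta)\bigl(1-(1+r)e^{-r}\bigr)/r$. This exceeds $1$ for large $r$.
\end{proof}

\section{Rounding with Cancellations}\label{sec:tickets}

Our algorithm samples candidates with probabilities that depend on its earlier samples. It must keep the sample extendable to a nearly diverse committee. We show that it suffices to cancel a small part of the sample, measured by value. Each candidate lies in at most $d$ groups, and $\eta>0$ is below a sufficiently small absolute constant.

\begin{definition}\textbf{Ticket system with parameter $\eta$:}
A ticket $\tau$ has a candidate $c(\tau)$, a probability $x_\tau\in(0,1)$, and a value $\theta_\tau\in\{2^j:j\in\mathbb Z\}$. When it is issued, a fresh coin makes it \emph{live} with probability $x_\tau$ and \emph{dead} otherwise. For $\lambda\in\R^\G$, put $q_c=\sum_{G\ni c}\lambda_G$, $q_\tau=q_{c(\tau)}$, and
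\[
\ex(\lambda)=\sum_{\tau\text{ live}}(1-x_\tau)\bigl(q_\tau^+-\eta|q_\tau|\bigr)-\sum_{\tau\text{ dead}}x_\tau\bigl(q_\tau^++\eta|q_\tau|\bigr).
\]
We call $\lambda$ a \emph{witness} if $\ex(\lambda)>\Delta(\eta)\|\lambda\|_1$, where $\Delta(\eta)=\eta^{-21}\sqrt d\ln(2d)$. At each step, a user who sees the whole history does one of the following.
\begin{itemize}
\item The user issues a ticket.
\item The user \emph{retires} a live ticket, which is then neither live nor dead.
\item The user presents a witness. The system then \emph{cancels} one live ticket, which becomes dead.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:tickets}
There is a randomized polynomial-time cancellation rule with the following property. For every user who takes a bounded number of steps and uses bounded values, the expected total value of the cancelled tickets is at most $\eta M$. Here $M=\E\sum_\tau x_\tau\theta_\tau$, with the sum taken over all issued tickets.
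\end{lemma}

\subsection{A Bounded Substitute for $q^+$}

Let $D=\lceil\eta^{-2}\rceil$. Let $\zeta_j\in\R^D$ be the $j$-th unit vector minus $(1/D,\dots,1/D)$, so that $\sum_j\zeta_j=0$. For $g:\R^D\to\R$ and $q\in\R$, write
\[
\delta g(p,q)=\frac1D\sum_{j=1}^Dg(p+q\zeta_j)-g(p).
\]
The first-order term in $q$ vanishes. Define
\[
f(p)=\ln\Bigl(\frac1D\sum_je^{p_j}\Bigr)-\frac1D\sum_jp_j,\qquad h=1-e^{-f},\qquad
I(p,q)=\int_0^\infty\delta h(p,sq)\,\frac{ds}{s^2}.
\]
Note that $0\le h<1$ and $h(p)\le f(p)\le2\|p\|_\infty$.

\begin{lemma}\label{lem:h}
The function $I(p,\cdot)$ is $2$-Lipschitz. There is a number $A\ge\eta$ such that, for all $p$ and $q$,
\[
Aq^+-4\bigl(6Dh(p)\bigr)^{1/4}|q|\;\le\;I(p,q)\;\le\;A\bigl(q^++\tfrac\eta2q^-\bigr).
\]
\end{lemma}

\begin{proof}
Adding a constant to all coordinates of $p$ does not change $f$. So we may assume that the numbers $r_j=e^{p_j}/D$ sum to $1$. Then
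\begin{equation}\label{eq:shift}
f(p+q\zeta_j)=f(p)+\ln\bigl(1+r_j(e^q-1)\bigr)-q/D.
\end{equation}
The first derivative of this expression in $q$ lies in $[-1,1]$, and the second lies in $[0,1/4]$. Hence the second derivative of $h(p+q\zeta_j)$ lies in $[-1,1]$, and $|\delta h(p,q)|\le\min(1,q^2/2)$. Thus $|I(p,\pm1)|\le2$. Since $I(p,\cdot)$ is positively homogeneous, it is $2$-Lipschitz.

\emph{The case $p=0$.} Put $\varphi(q)=\delta h(0,q)=1-e^{q/D}/(1+(e^q-1)/D)\ge0$, and write $I(0,q)=Aq^++A'q^-$. For $s\ge2\ln(2D)$, we have $\varphi(s)\ge1-De^{-s/2}\ge1/2$. So $A\ge1/(4\ln(2D))\ge\eta$. For $s>0$,
\[
\varphi(-s)\le f(-s\zeta_1)\le(e^{-s}-1+s)/D\le\min(s^2,s)/D.
\]
Together with $\varphi\le1$, this gives $0\le A'\le(2+\ln D)/D\le\eta A/2$.

\emph{Upper bound.} The map $r\mapsto1/(1+r(e^q-1))$ is convex on $[0,1]$, and the $r_j$ have mean $1/D$. By~\eqref{eq:shift}, the mean of $e^{-f(p+q\zeta_j)}$ over $j$ is at least $e^{-f(p)}(1-\varphi(q))$. Hence $\delta h(p,q)\le\varphi(q)$ and $I(p,q)\le I(0,q)$.

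\emph{Lower bound.} It suffices to show that $|I(p,q)-I(0,q)|\le4(6Dh(p))^{1/4}|q|$. This follows from $|I|\le2|q|$ if $6Dh(p)>1$, so assume otherwise. Then
\[
\sum_j(e^{p_j}-1-p_j)=Df(p)\le2Dh(p)\le1/3.
\]
The function $e^x-1-x$ exceeds $1/3$ for $|x|\ge1$ and is at least $x^2/3$ for $|x|\le1$. So $\|p\|_\infty\le\sqrt{6Dh(p)}$. Since $h$ is $2$-Lipschitz in the maximum norm,
\[
|\delta h(p,q)-\delta h(0,q)|\le\min\bigl(4\sqrt{6Dh(p)},\,q^2\bigr).
\]
The bound follows from $\int_0^\infty\min(a,s^2)s^{-2}ds=2\sqrt a$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tickets}}

\paragraph{The cancellation rule.}
Let $\hat x_\tau=x_\tau+1$ if $\tau$ was live when issued, and $\hat x_\tau=x_\tau$ otherwise. The \emph{load} of a group is $\Theta_G=\sum_{\tau:c(\tau)\in G}\hat x_\tau\theta_\tau$, summed over all tickets issued so far. It never decreases. Put $L=d\eta^{-16}$. For each power of two $\theta$, let $J_G(\theta)$ be the least integer $J\ge0$ with $\Theta_G\le2^JL\theta$. We divide the permitted violation of $G$ among the values by setting
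\[
\sigma_G(\theta)=
\begin{cases}
\eta^{-20}\sqrt d\;2^{-J_G(\theta)}&\text{if }\theta\le\Theta_G,\\[2pt]
(4/\eta)\sum_{\tau:\,c(\tau)\in G,\ \theta_\tau=\theta}\hat x_\tau&\text{if }\theta>\Theta_G.
\end{cases}
\]
At most $1+\log_2L$ values $\theta\le\Theta_G$ have $J_G(\theta)=0$. For each $J\ge1$, at most one value has $J_G(\theta)=J$, and it is below $2^{1-J}\Theta_G/L$. The values $\theta>\Theta_G$ contribute at most $4/\eta$ to $\sum_\theta\sigma_G(\theta)$. Therefore
\begin{equation}\label{eq:levels}
\sum_\theta\sigma_G(\theta)\le\Delta(\eta),\qquad\sum_\theta\theta J_G(\theta)\le4\Theta_G/L.
\end{equation}
Let $\ex_\theta$ be the part of $\ex$ that comes from tickets of value $\theta$. By~\eqref{eq:levels}, for every witness $\lambda$ there is a value $\theta$ with
\begin{equation}\label{eq:viol}
\ex_\theta(\lambda)>\sum_G\sigma_G(\theta)|\lambda_G|.
\end{equation}
The rule takes such a $\theta$ and cancels a live ticket of value $\theta$, chosen with probability proportional to $(1-x_\tau)|q_\tau|$.

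\paragraph{The potential.}
The following objects appear only in the analysis. Put $\rho=\eta^{15}/\sqrt d$. Independently for each group, draw an integer $N_G\ge0$ with $\Pr[N_G=j]=\frac78\,8^{-j}$. Also draw $\xi_G\in\R^D$ with independent coordinates of density proportional to $(1+x^2)^{-2}$. This density has variance $1$ and is at least $1/8$ on $[-1,1]$. Set
\[
X_G=2^{N_G}\rho\,\xi_G,\qquad p_\tau=\sum_{G\ni c(\tau)}X_G.
\]
Let $s_\tau=\frac\eta2(1-x_\tau)$ if $\tau$ is live, $s_\tau=-\frac\eta2(1+\eta)x_\tau$ if it is dead, and $s_\tau=0$ if it is retired. Define
\[
Z_\theta=\E_{N,\xi}\Bigl[\one\{N_G\ge J_G(\theta)\text{ for all }G\}\,\exp\Bigl(\sum_{\tau:\theta_\tau=\theta}s_\tau h(p_\tau)\Bigr)\Bigr],\qquad
\Psi=\sum_\theta\theta\ln Z_\theta.
\]
Initially $\Psi=0$.

\begin{claim}\label{cl:floor}
At the end, $\E\Psi\ge-\eta^{13}M$.
\end{claim}

\begin{proof}
Fix $\theta$. For every $G$ with $J=J_G(\theta)\ge1$, condition on $N_G=J$ and $\|\xi_G\|_\infty\le2^{-J}$. This event has probability at least $8^{-J(D+2)}\ge e^{-5DJ}$. After conditioning, the $X_G$ are independent and symmetric, and each coordinate has variance at most $2\rho^2$. So the conditional mean of $h(p_\tau)\le2\|p_\tau\|_2$ is at most $3\rho\sqrt{dD}$. Since $s_\tau\ge-x_\tau$, Jensen's inequality gives
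\[
\ln Z_\theta\ge-5D\sum_GJ_G(\theta)-3\rho\sqrt{dD}\sum_{\tau:\theta_\tau=\theta}x_\tau.
\]
Now use~\eqref{eq:levels} and $\E\sum_G\Theta_G\le2dM$. We obtain $-\E\Psi\le(40dD/L+3\rho\sqrt{dD})M\le\eta^{13}M$.
\end{proof}

\begin{claim}\label{cl:issue}
Issuing or retiring a ticket does not increase $\Psi$ in conditional expectation.
\end{claim}

\begin{proof}
Retiring a ticket lowers a coefficient $s_\tau$, and raising a load shrinks the events in the definition of the $Z_\theta$. Neither increases $\Psi$. Before the loads are updated, a new ticket with probability $x$ multiplies one integrand by a random factor. By $e^y\le1+y+y^2$ for $|y|\le1$, the mean of this factor is
\[
xe^{\eta(1-x)h/2}+(1-x)e^{-\eta(1+\eta)xh/2}\le1+\tfrac{\eta^2}2x(1-x)(h^2-h)\le1.
\]
Concavity of the logarithm completes the proof.
\end{proof}

\begin{claim}\label{cl:cancel}
A cancellation at value $\theta$ lowers $\Psi$ by at least $\eta^{12}\theta$ in conditional expectation.
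\end{claim}

\begin{proof}
All ticket sums in this proof range over tickets of value $\theta$. Let $\langle\cdot\rangle$ denote expectation under the law of $(N,X)$ reweighted by the integrand of $Z_\theta$. Let $\G'=\{G:\theta\le\Theta_G\}$, and let $q'_\tau$ be the sum of $\lambda_G$ over the groups of $\G'$ that contain $c(\tau)$.

The density of $\xi_G$ is proportional to $e^{-\kappa(\xi)}$, where $\kappa(\xi)=2\sum_j\ln(1+\xi_j^2)$. The function $\ln(1+x^2)$ has second derivative in $[-2,2]$. It changes by at most $2\ln(1+|q|)\le2\sqrt{|q|}$ when $x$ changes by $q$. Hence $|\delta\kappa(\xi,q)|\le\min(2q^2,4D\sqrt{|q|})$, and
\begin{equation}\label{eq:kappa}
\int_0^\infty|\delta\kappa(\xi,sq)|\,\frac{ds}{s^2}\le10D|q|.
\end{equation}

Fix $s>0$ and $j\le D$. In the integral defining $Z_\theta$, translate $X_G$ by $s\lambda_G\zeta_j$ for all $G\in\G'$. The integral is unchanged, so the ratio of the translated density to the original density has $\langle\cdot\rangle$-mean $1$. The logarithm of this ratio therefore has mean at most $0$. Averaging over $j$ gives
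\[
\sum_\tau s_\tau\bigl\langle\delta h(p_\tau,sq'_\tau)\bigr\rangle\le\sum_{G\in\G'}\Bigl\langle\delta\kappa\Bigl(\xi_G,\frac{s\lambda_G}{2^{N_G}\rho}\Bigr)\Bigr\rangle.
\]
Integrate against $ds/s^2$, which the uniform bounds on $\delta h$ and $\delta\kappa$ permit. By~\eqref{eq:kappa} and $N_G\ge J_G(\theta)$,
\[
\sum_\tau s_\tau\langle I(p_\tau,q'_\tau)\rangle\le\frac{10D}\rho\sum_{G\in\G'}2^{-J_G(\theta)}|\lambda_G|.
\]
Since $|s_\tau|\le\eta\hat x_\tau$, replacing $q'$ by $q$ changes the left side by at most $2\eta\sum_{G\notin\G'}|\lambda_G|\sum_{\tau:c(\tau)\in G}\hat x_\tau$. Divide by $\eta A/2\ge\eta^2/2$. Apply the lower bound of Lemma~\ref{lem:h} to live tickets and its upper bound to dead tickets. This yields
\[
\ex_\theta(\lambda)\le\sum_G\sigma_G(\theta)|\lambda_G|+\sum_{\tau\text{ live}}(1-x_\tau)|q_\tau|\Bigl(\frac4\eta\bigl\langle(6Dh(p_\tau))^{1/4}\bigr\rangle-\eta\Bigr).
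\]
By~\eqref{eq:viol}, the last sum is positive. So the random ticket $\tau$ chosen by the rule satisfies $\E_\tau\langle(6Dh(p_\tau))^{1/4}\rangle>\eta^2/4$. Jensen's inequality gives $\E_\tau\langle h(p_\tau)\rangle\ge\eta^8/(1536D)$.

Cancelling $\tau$ lowers $s_\tau$ by at least $\eta/2$. It thus changes $\ln Z_\theta$ by at most $\ln\langle e^{-\eta h(p_\tau)/2}\rangle\le-\frac\eta4\langle h(p_\tau)\rangle$. Finally, $\eta^9/(6144D)\ge\eta^{12}$.
\end{proof}

By Claims~\ref{cl:issue} and~\ref{cl:cancel}, the final $\E\Psi$ is at most $-\eta^{12}$ times the expected cancelled value. Claim~\ref{cl:floor} now proves Lemma~\ref{lem:tickets}.\qed

\section{Near-DiRe Committee Algorithm}\label{sec:algo}

We prove Theorem~\ref{thm:general} with the factor $1+100\varepsilon$, for rational $\varepsilon$ below a sufficiently small absolute constant. Rescaling $\varepsilon$ gives the stated result.

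The algorithm runs in phases. A phase starts from a set $B$ and moves a fractional plan $y$ from $\one_B$ toward the voters' objections. Tickets turn the plan into a set $R$ of secured candidates. If the objections run out, we are done. Otherwise the score rises in expectation, and the move toward $\K$ shrinks the old violation by enough to pay for the new one.

\subsection{One Phase}

\paragraph{Parameters.}
Put $\gamma=\varepsilon^2$, $t=\gamma/m$, and $a_j=\gamma(1+\varepsilon)^{-j}$. Let $J\ge0$ be least with $a_J\le1/m$. Each phase uses fresh ticket systems $0,1,\dots,J$. System $0$ admits candidates from outside $B$. It has parameter $\eta_0=\varepsilon$ and multiplier $\nu_0=(1-\varepsilon)^{-2}$. The other systems decide which members of $B$ stay. For $j\ge1$, the parameter, loss probability, and multiplier are
\[
\eta_j=\varepsilon^5(1+\varepsilon)^{-\lfloor j/23\rfloor},\qquad
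p_j=(1+\varepsilon)\varepsilon a_j+\eta_j,\qquad
\nu_j=\frac{\varepsilon a_j}{(1-\eta_j)p_j}.
\]
Since $\varepsilon a_j=a_{j-1}-a_j$, the following bounds hold for $0\le g\le\gamma$, with sums over $1\le j\le J$:
\begin{equation}\label{eq:sums}
\sum_j\eta_j\le\varepsilon\gamma,\qquad
\sum_j(p_j+\eta_j)\le2\gamma,\qquad
g-\frac1m\le\sum_{j:a_j<g}\varepsilon a_j\le(1+\varepsilon)g.
\end{equation}
Also $\nu_j\eta_j^{-21}\le2\varepsilon a_j\eta_j^{-22}\le2\varepsilon^{-107}(1+\varepsilon)^{-j/23}$ for $j\ge1$. Hence
\[
\Delta_0:=1+\sum_{j=0}^J\nu_j\Delta(\eta_j)=O\bigl(\varepsilon^{-108}\sqrt d\ln(2d)\bigr).
\]

\paragraph{State.}
The phase keeps $y\in[0,1]^C$ and $R=R_1\cup R_2$, where $R_1\subseteq B$ and $R_2\subseteq C\setminus B$. Initially $y=\one_B$, $R_1=\{c\in B:e_c(B)>0\}$, and $R_2=\emptyset$. The \emph{gap} of $c\in B$ is $g_c=1-y_c$. With $b_i=u_i(B)+1$, define
\[
\Lambda=\sum_i\omega_i\Bigl(\frac{b_i}{u_i(R_1)+1}-1\Bigr),\qquad
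v_c=\sum_i\frac{\omega_i\,b_i\,u_i(c)}{(u_i(R_1)+1)^2}\quad(c\in R_1).
\]
Initially $\Lambda=0$ and $v_c=e_c(B)$. The set $R_1$ will only shrink, so both quantities only grow. Each $c\in R_1$ has a level $\theta_c$, initially the power of two in $[2v_c,4v_c)$.

We call $R$ \emph{extendable} if some $w\in[0,1]^C$ equals $1$ on $R$ and has $\|w-y\|_\G\le\Delta_0$. To \emph{remove} a candidate is to delete it from $R$ and retire its remaining live tickets.

\paragraph{Rounds.}
The phase repeats the following steps at most $m$ times.
\begin{enumerate}
\item Find $z\in\K$ that maximizes $\sum_cz_ce_c(R)$. If the maximum is at most $1+100\varepsilon$, the phase \emph{succeeds} and stops.
\item Replace $y$ by $y+t(z-\one_B)$.
\item Go through the candidates $c\notin B\cup R_2$ with $z_ce_c(R)>0$. Issue each a ticket in system $0$ with probability $(1-4\varepsilon)tz_c$ and value in $[e_c(R),2e_c(R))$. At the first live ticket, record the \emph{gain} $e_c(R)$, add $c$ to $R_2$, and end this step.
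\item Apply the first applicable rule below until none applies.
\begin{enumerate}
\item If $v_c>\theta_c$ for some $c\in R_1$, retire its live tickets and reset $\theta_c$ to the power of two in $[2v_c,4v_c)$.
\item If some $c\in R_1$ has $g_c>a_j$ and no live ticket in system $j$, where $1\le j\le J$, issue one with probability $1-p_j$ and value $\theta_c$. If it is dead, remove $c$.
\item If $R$ is not extendable, present a witness to one of the systems (Claim~\ref{cl:witness}) and remove the candidate of the cancelled ticket.
\end{enumerate}
\end{enumerate}

Gaps never decrease and never exceed $\gamma$, and $y_c\le\gamma$ for $c\notin B$. The set $R$ is extendable at the start and after every round. Each reset at least doubles $\theta_c$, while $v_c\le(m+1)^2e_c(B)$. So a candidate has $O(\ln(2m))$ resets, and a phase takes polynomially many steps.

\subsection{Analysis of a Phase}

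\begin{claim}\label{cl:witness}
When rule (c) is applied, a witness for one of the systems can be found by linear programming.
\end{claim}

\begin{proof}
For $\lambda\in\R^\G$, the minimum of $(w_c-y_c)q_c$ over the permitted values of $w_c$ is
\[
T_c=(\one\{c\in R\}-y_c)\,q_c^+-(1-y_c)\,q_c^-.
\]
Since $R$ is not extendable, duality gives $\lambda$ with $\sum_cT_c>\Delta_0\|\lambda\|_1$. Write $\ex^{(j)}$ for the function $\ex$ of system $j$. We show that the tickets of each candidate $c$ contribute at least $T_c-q_c^+/m$ to $\sum_j\nu_j\ex^{(j)}(\lambda)$.
\begin{itemize}
\item \textbf{Case 1: $c\in R_1$.} As rule (b) does not apply, $c$ has one live ticket in each system $j\ge1$ with $a_j<g_c$. It has no other live or dead tickets. Each contributes at least $\varepsilon a_j(q_c^+-q_c^-/2)$. By~\eqref{eq:sums}, the total is at least $(g_c-1/m)q_c^+-g_cq_c^-$.
\item \textbf{Case 2: $c\in B\setminus R_1$.} Here $T_c\le0$, and $c$ has no live ticket and at most one dead ticket. If that ticket is in system $j$, it contributes at least $-\nu_j((1+\eta_j)q_c^++\eta_jq_c^-)$. This is at least $T_c$, because
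\[
\nu_j(1+\eta_j)\le\frac{1+\eta_j}{(1-\eta_j)(1+\varepsilon)}\le1-\gamma\le y_c,\qquad\nu_j\eta_j\le2\varepsilon a_j\le g_c.
\]
\item \textbf{Case 3: $c\notin B$.} The probabilities of its dead tickets sum to at most $(1-4\varepsilon)y_c$, so they contribute at least $-y_cq_c^+-\varepsilon q_c^-$. It has one live ticket if $c\in R_2$ and none otherwise. That ticket contributes at least $q_c^+-2\varepsilon q_c^-$. The total is at least $T_c$, since $3\varepsilon\le1-y_c$.
\end{itemize}
As $\sum_cq_c^+/m\le\|\lambda\|_1$, we get $\sum_j\nu_j\ex^{(j)}(\lambda)>\sum_j\nu_j\Delta(\eta_j)\|\lambda\|_1$. So $\lambda$ is a witness for some system.
\end{proof}

Let $s\le\gamma$ be $t$ times the number of completed rounds, and let $\Gamma=\sum_{c\in B}g_c\ell_c(B)\le\gamma$. In the next two claims, all quantities inside expectations take their values at the end of the phase.

\begin{claim}\label{cl:loss}
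$\E\Lambda\le32\gamma$ and $\E[F(B)-F(R_1)]\le\E\Gamma+21\varepsilon\gamma$.
\end{claim}

\begin{proof}
For $c\in R_1$, we have $u_i(c)\le(u_i(R_1)+1)/2$. So removing $c$ raises $\Lambda$ by an amount between $v_c$ and $2v_c$. Let $\bar v_c$ be the last value of $v_c$, taken just before the removal of $c$ or at the end of the phase. The sum of $\bar v_c$ over removed candidates is at most $\Lambda$. Over the survivors it is
\[
\sum_i\omega_i\frac{u_i(R_1)}{u_i(R_1)+1}\cdot\frac{b_i}{u_i(R_1)+1}
\le\sum_i\omega_i\frac{u_i(B)}{b_i}\cdot\frac{b_i}{u_i(R_1)+1}
\le\sum_{c\in B}e_c(B)+\Lambda.
\]
Summing over the initial members of $R_1$, we obtain
\begin{equation}\label{eq:growth}
\sum_c\bigl(\bar v_c-e_c(B)\bigr)\le2\Lambda.
\end{equation}

An \emph{epoch} of $c$ is a maximal period during which $\theta_c$ is constant. In each epoch, $c$ receives at most one ticket per system. The levels of all first epochs sum to at most $4$. If $c$ has later epochs, then $\bar v_c\ge2e_c(B)$, and their levels sum to at most $8\bar v_c\le16(\bar v_c-e_c(B))$. By~\eqref{eq:growth}, the levels of all later epochs sum to at most $32\Lambda$.

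A removal is caused by a ticket of value $\theta_c\ge v_c$ that is dead when issued or is cancelled. Lemma~\ref{lem:tickets} and~\eqref{eq:sums} therefore give
\[
\E\Lambda\le2\sum_{j\ge1}(p_j+\eta_j)(4+32\,\E\Lambda)\le16\gamma+128\gamma\,\E\Lambda.
\]
This proves the first bound.

Next, removing $c$ lowers $F(R_1)$ by at most
\begin{equation}\label{eq:cost}
\min\bigl\{4v_c,\ \ \ell_c(B)+6(v_c-e_c(B))\bigr\}.
\end{equation}
To see this, fix a voter, let $a=u_i(c)$, and let $a\le u\le u_i(B)$. Then $H(u)-H(u-a)\le4a/(u+1)\le4ab_i/(u+1)^2$, which gives the first term. The derivative of $H(u)-H(u-a)$ is at least $-12a/(u+1)^2$, while that of $ab_i/(u+1)^2$ is at most $-2a/(u+1)^2$. Integrating from $u_i(R_1)$ to $u_i(B)$ and using~\eqref{eq:marg} gives the second term.

We sum~\eqref{eq:cost} in expectation over three kinds of removals. Cancellations cost at most $4\varepsilon\gamma(4+32\,\E\Lambda)=16\varepsilon\gamma+O(\gamma^2)$. Tickets that are dead when issued in a later epoch cost at most $4\cdot2\gamma\cdot32\,\E\Lambda=O(\gamma^2)$. In the first epoch of $c$, the loss probabilities sum to at most $\min\{2\gamma,(1+\varepsilon)^2g_c+\varepsilon\gamma\}$. So, by~\eqref{eq:growth}, tickets that are dead when issued in a first epoch cost at most
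\[
(1+\varepsilon)^2\,\E\Gamma+\varepsilon\gamma+24\gamma\,\E\Lambda\le\E\Gamma+4\varepsilon\gamma+O(\gamma^2).
\]
Since $\gamma=\varepsilon^2$, the second bound follows.
\end{proof}

\begin{claim}\label{cl:gain}
$\E[F(R)-F(R_1)]\ge\E\Gamma+90\varepsilon\,\E s-9\varepsilon\gamma$.
\end{claim}

\begin{proof}
Let $Y$ be the sum of all recorded gains. Consider the start of a round that passes step 1 without stopping. We have $\sum_{c\in B}(e_c(R_1)-e_c(B))\le\Lambda$, and each term is non-negative. Hence
\[
\sum_{c\in B}z_ce_c(R)\le\sum_{c\in B}z_c\ell_c(B)+\Lambda\le1-\sum_{c\in B}(1-z_c)\ell_c(B)+\Lambda.
\]
Let $U_i$ be voter $i$'s total utility for all additions to $R_2$ so far, counted with repetition. Her denominator in every recorded gain was at most $b_i+U_i$. So $Y\ge\sum_i\omega_iU_i/(b_i+U_i)$, and
\[
\sum_{c\in R_2}e_c(R)\le\sum_i\frac{\omega_iU_i}{u_i(R_1)+1+U_i}\le\sum_i\frac{\omega_iU_i}{b_i+U_i}\cdot\frac{b_i}{u_i(R_1)+1}\le Y+\Lambda.
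\]
Since $\sum_cz_ce_c(R)>1+100\varepsilon$, it follows that
\begin{equation}\label{eq:round}
\sum_{c\notin B\cup R_2}z_ce_c(R)\ge\sum_{c\in B}(1-z_c)\ell_c(B)+100\varepsilon-Y-2\Lambda.
\end{equation}
Step 3 reaches each eligible candidate with probability at least $1-tm=1-\gamma$. So the expected gain recorded in this round is at least $(1-5\varepsilon)t$ times the left side of~\eqref{eq:round}. Sum over the rounds. As $Y$ and $\Lambda$ only grow, and $g_c$ is the sum of $t(1-z_c)$ over the rounds,
\begin{equation}\label{eq:Y}
(1+\gamma)\,\E Y\ge(1-5\varepsilon)\,\E[\Gamma+100\varepsilon s]-2\gamma\,\E\Lambda.
\end{equation}

We count the surviving gains as in streaming submodular maximization~\cite{cgq}. Add the final members of $R_2$ to the final $R_1$ in the order of their last admission. Each is added to a subset of the set $R$ that was present at that admission. By~\eqref{eq:marg}, $F(R)-F(R_1)$ is at least the sum of their recorded gains. This sum is at least $Y$ minus the value cancelled in system $0$.

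Ticket values in system $0$ are less than twice the corresponding gains. So Lemma~\ref{lem:tickets} bounds the expected cancelled value by $2\varepsilon\,\E Y$. With~\eqref{eq:Y} and Claim~\ref{cl:loss},
\[
\E[F(R)-F(R_1)]\ge(1-2\varepsilon)\,\E Y\ge(1-8\varepsilon)\,\E[\Gamma+100\varepsilon s]-64\gamma^2.
\]
The claim follows because $\Gamma\le\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\Delta_1$ be $\Delta_0$ plus the error bound of Lemma~\ref{lem:round}. We maintain a set $B$ and a point $z_B\in\K$ with
\begin{equation}\label{eq:inv}
\|\one_B-z_B\|_\G\le\Delta_1/\gamma.
\end{equation}
To start, round any point of $\K$ by Lemma~\ref{lem:round}.

Run a phase from $B$. Its final set $R$ is extendable, so Lemma~\ref{lem:round} gives $W\supseteq R$ with $\|\one_W-y\|_\G\le\Delta_1$. Let $z^1,z^2,\dots$ be the points used in the completed rounds. Then $y=(1-s)\one_B+t\sum_rz^r$. The point $z_W=(1-s)z_B+t\sum_rz^r$ lies in $\K$, and
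\begin{equation}\label{eq:contract}
\|\one_W-z_W\|_\G\le\Delta_1+(1-s)\Delta_1/\gamma.
\end{equation}

If the phase succeeded, return $W$. It contains $R$, so it is $(1+100\varepsilon)$-representative. By~\eqref{eq:contract}, its distance from $\K$ is at most $2\Delta_1/\gamma=O(\varepsilon^{-110}\sqrt d\ln(2d))$.

Otherwise $s=\gamma$, and~\eqref{eq:contract} shows that $(W,z_W)$ satisfies~\eqref{eq:inv}. Replace $(B,z_B)$ by $(W,z_W)$ if $F(W)\ge F(B)+\varepsilon\gamma$. In either case, run another phase.

It remains to bound the number of phases. Claims~\ref{cl:loss} and~\ref{cl:gain} give
\[
\E[F(W)-F(B)]\ge90\varepsilon\,\E s-30\varepsilon\gamma.
\]
If a phase succeeds with probability at most $1/2$, then $\E s\ge\gamma/2$, and this expectation is at least $15\varepsilon\gamma$. Since $0\le F\le H(m)$, we then have $F(W)\ge F(B)+\varepsilon\gamma$ with probability at least $\varepsilon\gamma/H(m)$. So every phase succeeds or replaces $B$ with probability at least $\varepsilon\gamma/H(m)$. There are at most $H(m)/(\varepsilon\gamma)$ replacements. The expected number of phases is therefore $O(\varepsilon^{-6}H(m)^2)$.\qed

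\section{Conclusion and Future Work}

\paragraph{Conclusion:}
Exact diversity constraints can leave a large population with no representative. For additive utilities, a violation that depends only on $\mu$ and $\varepsilon$ is enough to prevent this. At that violation, all sets of voters are protected at once, in proportion to their size and to what a diverse committee could give them, up to a factor of $1+\varepsilon$ and one candidate.

\paragraph{Future Work:}
For fixed $\varepsilon$, the necessary violation lies between $\Omega(\sqrt\mu)$ and $O(\sqrt\mu\ln(2\mu))$. We have not optimized the dependence on $\varepsilon$, and we do not know whether any dependence is needed. It is also open whether the approach extends to submodular utilities, such as those behind the Chamberlin--Courant rule, or to guarantees that scale the number of seats.

\end{document}
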